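# What Recursive Maximum Likelihood Minimizes When the Filter Is Not Differentiated

Claude

*Autonomous unpublished manuscript*

***Abstract*—The recursive maximum-likelihood algorithm of Schwartz, Gannot, Habets and Noam treats the previous filtering density as independent of the parameters. We ask what it optimizes, and answer the question for an autoregression of any order $p$ in white noise of known variance $R$. The mean step is an explicit invertible matrix times the gradient of the Kullback-Leibler divergence averaged over all noise levels between $0$ and $R$. This average is the Bose-Einstein divergence between the true and modelled signal spectra. For a correct model the true parameter is the only equilibrium, but it can be unstable. The signal-to-noise ratio that guarantees stability, when imposed at every frequency, lies between $\pi^{-2}\log p-4/3$ and $\pi^{-2}\log p+1$. The same equilibria and bounds hold for the mean dynamics of the recursive Kalman-EM algorithm.**

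## I. Introduction

Recursive maximum likelihood (RML) estimates the parameters of a state-space model by taking one gradient step per observation. The exact gradient involves the derivative of the filter with respect to the parameters, and the convergence theory of RML relies on propagating or approximating that derivative [3], [4].

A cheaper approach uses the filter alone. The recursive Kalman-EM (RKEM) algorithm [5], [6] replaces the smoother of the expectation-maximization (EM) algorithm by the Kalman filter. It was used in [6] to enhance speech modelled as an autoregressive (AR) process in noise. Schwartz, Gannot, Habets and Noam [1] formulated a gradient algorithm of this kind for general models, extending Titterington's recursion [2]. We call it the *frozen-filter recursion*. Their Theorem 9 states that its limiting ordinary differential equation (ODE) decreases the Kullback-Leibler divergence (KLD). Surrogate gradients also appear in recent particle methods [7], where the online mean field is identified with that of a batch procedure.

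The closest theory concerns pseudo-linear regression (PLR), which likewise ignores the dependence of its regressors on the parameters. PLR converges under a positive-real condition on the moving-average (MA) polynomial [9], [10], and may diverge without it [8]. For ARMA models, its local stability is decided by the values of that polynomial at the AR poles [11]. Cantor and Findley [12] characterized its limits for misspecified MA(1) models, where they can differ from those of maximum likelihood. These results do not cover the noisy AR model, in which spectral factorization ties the MA polynomial to the AR coefficients and the variances.

We ask whether the frozen-filter recursion has an objective function of its own, and how much noise it tolerates. For the noisy AR model we obtain three results.

1. For data that need be neither Gaussian nor autoregressive, the equilibria are exactly the critical points of the KLD averaged over all *lower* noise levels.
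2. For a correct model, the true parameter is the only equilibrium.
3. The critical signal-to-noise ratio (SNR) for its stability is $\pi^{-2}\log p+O(1)$. A ratio of $2$ at every frequency suffices for all $p\le 19000$, but no fixed ratio suffices for all orders.

To our knowledge, neither the objective nor the threshold has appeared before. The first result resembles the theorem that, in a continuous-time Gaussian channel, the filtering error is the smoothing error averaged over SNR [13]. That average runs over noisier channels, and our proof does not use it.

Sec. II sets up the model and reviews the algorithm, and Sec. III introduces its mean field. The theorems are stated in Sec. IV. Sec. V finds the objective in two further models. The proofs occupy Sec. VI and the appendices, and Sec. VII concludes.

## II. Parameter Estimation for a Noisy Autoregression

### A. Problem Formulation

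The parametric model is
$$s_n=a^\top x_{n-1}+u_n,\qquad z_n=s_n+v_n,\qquad x_n=[s_n,\dots,s_{n-p+1}]^\top. \tag{1}$$
Here $u_n\sim\mathcal N(0,Q)$ and $v_n\sim\mathcal N(0,R)$ are independent white sequences, and $\mathcal Z_n=\{z_1,\dots,z_n\}$ is observed. The variance $R>0$ is known, and $\theta=(a,Q)$ ranges over $\Theta=\mathbb R^p\times(0,\infty)$. In state-space form, $x_n=Fx_{n-1}+bu_n$, where $F$ is the companion matrix with first row $a^\top$ and $b=[1,0,\dots,0]^\top$.

We write $\zeta=e^{j\omega}$, and also use $\zeta$ for the unit delay. The average over $\omega\in[-\pi,\pi]$ is $\langle\cdot\rangle$, and $\|f\|^2=\langle|f|^2\rangle$. Logarithms are natural. Define
$$A(\zeta)=1-\sum_{i=1}^pa_i\zeta^i,\qquad S_\theta=\frac{Q}{|A|^2},\qquad \varphi(\zeta)=[1,\zeta,\dots,\zeta^{p-1}]^\top,$$
so that
$$(I-\zeta F)\varphi=Ab. \tag{2}$$
Let $\Theta_s\subset\Theta$ be the set on which $A$ has no zeros in $|\zeta|\le1$. On $\Theta_s$, the complete-data Fisher information is
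$$I_C(\theta)=\operatorname{diag}\left(\left\langle \frac{\varphi\varphi^H}{|A|^2}\right\rangle,\ \frac1{2Q^2}\right). \tag{3}$$

### B. The Frozen-Filter Recursion - a Review

Let $\hat x$ and $\Pi$ be the filtering mean and covariance at time $n-1$. The Kalman filter computes
$$e_n=z_n-a^\top\hat x,\qquad \sigma^2=a^\top\Pi a+Q+R,\qquad K=(F\Pi a+Qb)/\sigma^2, \tag{4a}$$
$$\hat x^+=F\hat x+Ke_n,\qquad \Pi^+=F\Pi F^\top+Qbb^\top-\sigma^2KK^\top. \tag{4b}$$
By Fisher's identity, the step $Y_n$ in [1, (21e)] is the gradient of $\log\mathcal N(z_n;a^\top\hat x,\sigma^2)$ with $\hat x$ and $\Pi$ held fixed:
$$Y_{n,Q}=\frac{e_n^2-\sigma^2}{2\sigma^4},\qquad Y_{n,a}=\frac{e_n\hat x}{\sigma^2}+2\Pi a\,Y_{n,Q}. \tag{5}$$
The parameter is updated by
$$\theta_n^\epsilon=\theta_{n-1}^\epsilon+\epsilon\,G(\theta_{n-1}^\epsilon)\,Y_n(\theta_{n-1}^\epsilon), \tag{6}$$
and the filter is then advanced using $\theta_n^\epsilon$. The initial values $\theta_0$, $\hat x_0$ and $\Pi_0\succ0$ are fixed.

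A *gain* $G$ is a smooth function whose values are symmetric positive-definite matrices. The algorithm of [1] has $G=I$. *Titterington's gain* is $G=I_C^{-1}$, defined on $\Theta_s$.

## III. The Mean Field of the Recursion

### A. Model of the Observations

The observations need not obey (1).

**Assumption 1.** *The process $z_n$ is stationary, ergodic and zero-mean, with spectral density $\Phi_*=S_*+R$, where $S_*$ is continuous and positive.*

We call the model *correct*, with true parameter $\theta_*\in\Theta_s$, if $S_*=S_{\theta_*}$. For $\theta\in\Theta_s$ and a noise level $r\ge0$, let
$$\bar k_r(\theta)=\frac12\left\langle\frac{S_*+r}{S_\theta+r}-\log\frac{S_*+r}{S_\theta+r}-1\right\rangle. \tag{7}$$
This is the KLD rate between Gaussian processes with spectra $S_*+r$ and $S_\theta+r$. Up to an additive constant, the KLD considered in [1] is $\bar k_R$.

### B. The Limiting ODE

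We use the following standard facts on the steady-state filter [14]. The model is controllable and detectable for every $\theta\in\Theta$. Hence (4b) has a unique positive-semidefinite fixed point $\Pi(\theta)$, and the polynomial
$$C(\zeta)=\det\left(I-\zeta(F-Ka^\top)\right)=\sum_{i=0}^pc_i\zeta^i$$
has no zeros in $|\zeta|\le1$. Moreover,
$$Ce=Az,\qquad \sigma^2|C|^2=Q+R|A|^2\quad\text{on }|\zeta|=1. \tag{8}$$
By the implicit function theorem, $\Pi$, $K$, $\sigma^2$ and $C$ are real-analytic in $\theta$. From now on these symbols denote steady-state values. We set $\mu=Q/\sigma^2$ and $C(F)=\sum_ic_iF^i$.

Let $Y_n^\circ(\theta)$ be the step (5) produced by the stationary steady-state filter. The *mean field* is $g(\theta)=E\{Y_n^\circ(\theta)\}$, and its zeros are the *equilibria*.

**Lemma 2.** *Under Asm. 1, let $\theta(t)$ solve*
$$\dot\theta=G(\theta)g(\theta),\qquad\theta(0)=\theta_0, \tag{9}$$
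*on $[0,T]$. Then $\max_{n\le T/\epsilon}|\theta^\epsilon_n-\theta(n\epsilon)|\to0$ as $\epsilon\to0$, with probability one.*

*Proof.* See App. A. □

**Comment 1.** *Some knowledge of the variances is necessary. If the algorithm of [1] also estimates $R$, then $Y_{n,R}=Y_{n,Q}$ by (4a), so the estimate of $Q-R$ never changes.*

## IV. Objective and Stability of the Recursion

### A. The Objective

For $\theta\in\Theta$, define
$$V(\theta)=\frac12\log Q+\frac1{2R}\left\langle\Phi_*\log\left(1+\frac{R|A|^2}{Q}\right)\right\rangle. \tag{10}$$

**Theorem 3.** *Under Asm. 1, for every $\theta\in\Theta$,*
$$g(\theta)=-M(\theta)\nabla V(\theta),\qquad M=\mu\begin{bmatrix}C(F)^{-1}&2\Pi a\\0&1\end{bmatrix}. \tag{11}$$
*The matrix $M$ is invertible and does not depend on the law of the data. Thus the equilibria are exactly the critical points of $V$. Furthermore:*

*(a) Every equilibrium lies in $\Theta_s$, and on $\Theta_s$,*
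$$V(\theta)+\mathrm{const}=\frac1R\int_0^R\bar k_r(\theta)\,dr=\frac1{2R}\left\langle S_*\log\frac{S_*}{S_\theta}-(S_*+R)\log\frac{S_*+R}{S_\theta+R}\right\rangle. \tag{12}$$

*(b) If the model is correct, $\theta_*$ is the only equilibrium.*

*Proof.* See Section VI. □

At each frequency, the last integrand in (12), with its prefactor, is half the KLD between geometric laws with means $S_*/R$ and $S_\theta/R$. This is the Bose-Einstein divergence.

### B. The Stability Threshold

Define the *SNR floor* $\gamma(\theta)=\min_\omega S_\theta/R$. Call $\theta_*\in\Theta_s$ *unstable* if, when it is the true parameter, the Jacobian of (9) at $\theta_*$ has an eigenvalue with positive real part.

**Theorem 4.** *(a) Let $\theta\in\Theta_s$ satisfy*
$$\gamma(\theta)\ge1+\pi^{-2}\log p. \tag{13}$$
*If $\theta$ is the true parameter, it is locally exponentially stable for every gain. With Titterington's gain and any data satisfying Asm. 1, $dV/dt<0$ at $\theta$ unless $\theta$ is an equilibrium.*

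*In (b) and (c), the gain is either $I$ or $I_C^{-1}$.*

*(b) Let $\gamma_p$ be the supremum of $\gamma(\theta_*)$ over unstable $\theta_*$, or zero if there are none. Then*
$$\frac{\log p}{\pi^2}-\frac43\ \le\ \gamma_p\ \le\ \frac{\log p}{\pi^2}+1. \tag{14}$$

*(c) For $p=1$ the true parameter is always locally exponentially stable. For every $p\ge3$, unstable parameters exist.*

*Proof.* See Section VI. □

**Corollary 5.** *(a) If the true parameter is unstable, then for Lebesgue-almost every $\theta_0$ the solution of (9) converges to no point of its domain. Also, $\bar k_R$ fails to be nonincreasing along some solutions.*

*(b) For every $\theta\in\Theta_s$ with $a\ne0$, there are spectra $\Phi_*$ arbitrarily close to $S_\theta+R$ for which $\theta$ is an equilibrium but $\nabla\bar k_R(\theta)\ne0$.*

*Proof.* See App. B. □

**Comment 2.** *The conclusion of [1, Theorem 9] therefore fails for (1). Equation (65c) of [1] assigns the same gradient to the frozen and the fixed-parameter recursions, whereas (66c)–(66d) need the latter to include the filter derivative. That derivative does not vanish as $\epsilon\to0$.*

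**Comment 3.** *The mean ODE of RKEM with known $R$ has the equilibria of Theorem 3. At the true parameter it has the stability properties of Titterington's gain. See App. C.*

## V. Examples

An integral over noise levels also appears in two other models. In both, $g$ denotes the stationary mean of the frozen-filter step at fixed $\theta$.

### A. Markov Chain with Erasures

Let $x_n$ be a stationary finite Markov chain with a positive transition matrix $P_*$. Each sample is independently erased with known probability $R\in(0,1)$, and is otherwise observed exactly. The model is a smooth family of positive transition matrices $P_\theta$ that commute with one another, such as circulant matrices.

An erased sample gives a zero step. Suppose that $z_n=l$ and the previous unerased sample is $z_{n-k}=i$. By commutativity,
$$Y_n=\frac{(P_\theta^{k-1}\nabla P_\theta)_{il}}{(P_\theta^k)_{il}}=\frac1k\nabla\log(P_\theta^k)_{il}.$$
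A gap of length $k$ ends at time $n$ with probability $(1-R)^2R^{k-1}$. Put $\Delta_k=E\log[(P_*^k)_{x_0x_k}/(P_\theta^k)_{x_0x_k}]$. The KLD rate at erasure probability $r$ is $\bar k_r=(1-r)^2\sum_{k\ge1}r^{k-1}\Delta_k$. Termwise integration gives
$$g=-\nabla\,\frac1R\int_0^R\left(\frac{1-R}{1-r}\right)^2\bar k_r\,dr.$$
Here the mean field is itself a gradient.

### B. Linear-Gaussian Moving-Average Model

Let $z_n=u_n+\sum_{i=1}^q\alpha_iu_{n-i}+v_n$, where $u_n$ has unit variance and $\theta=(\alpha,R)$ is unknown. The case $q=1$ is the example in [1, Sec. V-B]. Let $\Phi_\theta$ be the model spectrum, and let the data have a positive continuous spectrum $\Phi_*$.

The step has the form (5), with $(\alpha,R)$ in place of $(a,Q)$ and $\hat x$ estimating $[u_{n-1},\dots,u_{n-q}]^\top$. In steady state, $\hat x$ is a triangular transform of $[e_{n-1},\dots,e_{n-q}]^\top$ with diagonal $\sigma^{-2}$. The spectrum of $e_n$ is $\sigma^2\Phi_*/\Phi_\theta$. Hence $g=0$ if and only if
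$$\langle(\Phi_*/\Phi_\theta-1)\cos i\omega\rangle=0,\qquad i=0,\dots,q.$$
For $q=1$, the equation with $i=1$ is the PLR equation of [12].

These equations say that $\Phi_\theta$ minimizes the strictly convex functional $\langle\Phi_*\log(\Phi_*/\Phi)-\Phi_*+\Phi\rangle$ over positive cosine polynomials $\Phi$ of degree at most $q$. Convex problems of this type are studied in [15]. The functional is twice the integral, over $r\in(0,\infty)$, of the KLD rate between $\Phi_*+r$ and $\Phi+r$. Indeed, at each frequency both vanish at $\Phi=\Phi_*$ and have derivative $1-\Phi_*/\Phi$. In this model, where the unknowns are in the observation equation, the integral runs over *higher* noise levels.

## VI. Proof of the Main Theorems

Sec. VI-A expresses the Kalman gain through $C(F)$ and deduces Theorem 3. Sec. VI-B shows that $M^\top$ acts on spectral perturbations as a Toeplitz operator, so that stability is controlled by the phase of $C$. Sec. VI-C shows that a sharp resonance is unstable if it sits where $\operatorname{Re}C<0$. The role of this phase is familiar from PLR [8], [9], [11]. Sec. VI-D constructs spectra for which the phase is nearly as large as possible.

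### A. Factorizing the Mean Field

**Lemma 6.** *For $\theta\in\Theta$, the matrix $C(F)$ is invertible and $C(F)K=\mu b$. For $\theta\in\Theta_s$, writing $1/C=\sum_{i\ge0}d_i\zeta^i$,*
$$\Pi a=Q\sum_{i\ge1}d_iF^{i-1}b. \tag{15}$$

*Proof.* Let $\theta\in\Theta_s$. The identities involve only $\theta$, so we may compute them with stationary data generated by (1). Then $e_n$ is the innovation, $E\{x_ne_{n-i}\}=\sigma^2F^iK$ for $i\ge0$, and $Ce=u+Av$. Correlating the last equation with $x_n$ gives $\sigma^2C(F)K=Qb$.

Next, $e_n=a^\top(x_{n-1}-\hat x_{n-1})+u_n+v_n$ gives $\Pi a=E\{x_{n-1}e_n\}$. Substituting $e=(u+Av)/C$ yields (15).

The identity $C(F)K=\mu b$ extends to $\Theta$ by analyticity. The range of $C(F)$ then contains all the vectors $F^ib$, and these span $\mathbb R^p$. □

*Proof of Theorem 3.* By (2), (4b), (8) and Lemma 6, the transfer function from $z$ to $\hat x$ is
$$(I-\zeta F)^{-1}K\,\frac AC=\mu\,C(F)^{-1}\frac{\varphi}{C}.$$
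Using (8) and differentiating (10), we obtain
$$\frac{E\{e_n\hat x_{n-1}\}}{\sigma^2}=\mu C(F)^{-1}\left\langle\frac{\Phi_*\operatorname{Re}(\bar A\zeta\varphi)}{Q+R|A|^2}\right\rangle=-\mu C(F)^{-1}\nabla_aV,$$
$$\frac{E\{e_n^2\}}{\sigma^2}=\left\langle\frac{\Phi_*|A|^2}{Q+R|A|^2}\right\rangle=1-2Q\,\partial_QV.$$
Substitution in (5) proves (11).

The equation $\nabla_aV=0$ says that $A$ solves the Yule-Walker equations for the positive spectrum $\Phi_*/(Q+R|A|^2)$. Such a solution has no zeros in $|\zeta|\le1$, so every equilibrium is in $\Theta_s$.

On $\Theta_s$ we have $\log Q=\langle\log S_\theta\rangle$. Each of the three expressions in (12) is therefore the frequency average of a function of $S=S_\theta$. Since $R^{-1}\int_0^R(S+r)^{-2}dr=1/[S(S+R)]$, all three functions have the derivative
$$\frac{S-S_*}{2S(S+R)}.$$
The last two vanish at $S=S_*$. This proves (a).

For $\theta\in\Theta_s$ and a direction $h=(h_a,h_Q)$, define
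$$L_h=\frac{h_Q}{2Q}+\frac{\zeta h_a^\top\varphi}{A}=\frac{h_Q}{2Q}+\sum_{k\ge1}h_a^\top F^{k-1}b\,\zeta^k,\qquad \ell_h=2\operatorname{Re}L_h. \tag{16}$$
Then $\ell_h=\partial_h\log S_\theta$, so
$$\partial_hV=\frac12\left\langle\frac{S_\theta-S_*}{S_\theta+R}\,\ell_h\right\rangle. \tag{17}$$
The linear map $h\mapsto|A|^2\ell_h$ is injective and takes values in the cosine polynomials of degree at most $p$. Both spaces have dimension $p+1$, so the map is onto.

For a correct model we may therefore choose $h$ with $\ell_h=S_\theta/S_*-1$, a test-function argument in the manner of [16]. At an equilibrium, (17) becomes
$$\left\langle\frac{(S_\theta-S_*)^2}{S_*(S_\theta+R)}\right\rangle=0.$$
Thus $S_\theta=S_*$, and uniqueness of the minimum-phase factor gives $\theta=\theta_*$. □

### B. Stability Above the Threshold

For $\theta\in\Theta_s$, let $W=S_\theta/(S_\theta+R)$ be the Wiener gain and let $D=\sqrt\mu/C$. By (8), $|D|^2=W$. Let $H$ be the Hessian of $V$ at $\theta$ when $\theta$ is the true parameter. From (3), (16) and (17),
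$$h^\top I_Ch'=\tfrac12\langle\ell_h\ell_{h'}\rangle,\qquad h^\top Hh'=\tfrac12\langle W\ell_h\ell_{h'}\rangle. \tag{18}$$
The Jacobian of (9) at the true parameter is $-GMH$.

Put $P=R|A|^2/Q$. The function $\log C$ is analytic in the disc and vanishes at $0$, and its real part on the circle is $\frac12\log(1+P)$ plus a constant. The conjugate-function formula [17] gives its imaginary part:
$$\arg C(e^{j\omega})=\frac1{4\pi}\int_0^\pi\log\frac{1+P(\omega-t)}{1+P(\omega+t)}\,\cot\frac t2\,dt. \tag{19}$$
This formula holds on all of $\Theta$.

**Lemma 7.** *Let $[\cdot]_+$ retain the nonnegative powers of $\zeta$. For $\theta\in\Theta_s$,*
$$L_{M^\top h}=\sqrt\mu\,[L_h\bar D]_+.$$

*Proof.* For $k\ge1$, the $k$-th coefficient of $L_h/\bar C$ is
$$\sum_{i\ge0}d_ih_a^\top F^{k-1+i}b=h_a^\top C(F)^{-1}F^{k-1}b.$$
By (15), its constant coefficient is $(h_Q+2h_a^\top\Pi a)/(2Q)$. By (11) and (16), these are the coefficients of $L_{M^\top h}/\mu$. □

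**Lemma 8.** *Under (13), $h^\top MI_Ch>0$ and $h^\top MHh>0$ for all $h\ne0$.*

*Proof.* Write $\gamma=\gamma(\theta)\ge1$. We first establish two bounds on $D$.

The trigonometric polynomial $P$ has degree at most $p$ and values in $[0,1/\gamma]$. Bernstein's inequality [17], applied to $P-1/(2\gamma)$, gives $|P'|\le p/(2\gamma)$. The logarithm in (19) is therefore at most $\min(1,pt)/\gamma$ in modulus. Using $\cot(t/2)\le2/t$ and then (13),
$$|\arg D|\le\frac{1+\log(\pi p)}{2\pi\gamma}\le\frac\pi2-\frac{\pi^2-1-\log\pi}{2\pi\gamma}\le\frac\pi2-\frac{1.2}{\gamma}.$$
Since $|D|^2\ge\gamma/(1+\gamma)\ge1/2$ and $\sin(1.2/\gamma)\ge(\sin1.2)/\gamma$,
$$\operatorname{Re}D\ge0.65/\gamma. \tag{20}$$

Next, write $D=e^f$ with $f(0)$ real. On the circle $\operatorname{Re}f\in[-1/(2\gamma),0]$, so its variance is at most $1/(16\gamma^2)$. The quantity $\|f-f(0)\|^2$ is twice that variance. The exponential is 1-Lipschitz in the left half-plane. Hence $D_0=D(0)=\exp\langle\log|D|\rangle$ satisfies
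$$\|D-D_0\|^2\le\frac1{8\gamma^2},\qquad \frac1{\sqrt2}\le D_0\le1. \tag{21}$$

Now scale $h$ so that $L=L_h$ has norm one. Set $L'=[L\bar D]_+$, so that $\|L'\|\le1$. Let $\ell=2\operatorname{Re}L$ and $\ell'=2\operatorname{Re}L'$, and let $\lambda=L(0)$ and $\lambda'=L'(0)$, which are real. Then
$$\tfrac12\langle\ell\ell'\rangle=\langle|L|^2\operatorname{Re}D\rangle+\lambda\lambda',\qquad \tfrac12\langle\ell^2\rangle=1+\lambda^2,\qquad \tfrac12\langle\ell'^2\rangle\le1+\lambda'^2.$$

By (18) and Lemma 7, it suffices to prove $\langle w\ell\ell'\rangle>0$ for $w=1$ and $w=W$. Both weights take values in $[\gamma/(1+\gamma),1]$. If $w_0$ is the midpoint of this interval, then $|w/w_0-1|\le\tau$, where $\tau=1/(2\gamma+1)\le1/3$. Using $2|\ell\ell'|\le\ell^2+\ell'^2$ and (20),
$$\frac{\langle w\ell\ell'\rangle}{2w_0}\ge\frac{0.65}\gamma-\tau+\lambda\lambda'-\frac{\lambda^2+\lambda'^2}6. \tag{22}$$

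We have $\lambda'=\langle L\bar D\rangle=D_0\lambda+\delta$ with $|\delta|\le\|D-D_0\|$. By (21), the last two terms of (22) equal
$$\left(D_0-\frac{1+D_0^2}6\right)\lambda^2+\left(1-\frac{D_0}3\right)\lambda\delta-\frac{\delta^2}6\ \ge\ 0.45\lambda^2-0.77|\lambda\delta|-\frac{\delta^2}6\ \ge\ -\frac{\delta^2}2.$$
So (22) is at least $0.65/\gamma-1/(2\gamma)-1/(16\gamma^2)$, which is positive. □

*Proof of Theorem 4(a).* By Lemma 8, $h^\top G^{-1}h$ is a strict Lyapunov function for the linearization $\dot h=-GMHh$. For Titterington's gain and arbitrary data, put $h=I_C^{-1}\nabla V$. Then $dV/dt=-h^\top MI_Ch$, which is negative unless $\nabla V=0$. □

### C. Instability of a Sharp Resonance

**Lemma 9.** *Fix $Q>0$ and $\zeta_0=e^{j\omega_0}$ with $0<\omega_0<\pi$. Let $B$ be a real polynomial of degree at most $p-2$, with $B(0)=1$ and no zeros in $|\zeta|\le1$. For $0<\varrho\le1$, let $\theta_\varrho$ have variance $Q$ and AR polynomial*
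$$A_\varrho=(1-2\varrho\cos\omega_0\,\zeta+\varrho^2\zeta^2)B.$$
*Suppose $\operatorname{Re}C(\zeta_0)<0$ at $\varrho=1$. Then $\theta_\varrho$ is unstable for all $\varrho<1$ sufficiently close to $1$, both for $G=I$ and for $G=I_C^{-1}$.*

*Proof.* The matrix $M$ is continuous on $\Theta$, so it tends to its value $M_1$ at $\varrho=1$. There, (2) gives $F\varphi(\zeta_0)=\bar\zeta_0\varphi(\zeta_0)$. Thus $\psi=(\varphi(\zeta_0),0)$ satisfies
$$M_1\psi=\nu\psi,\qquad\nu=\mu/C(\bar\zeta_0),\qquad\operatorname{Re}\nu<0.$$
The Poisson kernel in (3) concentrates at $\pm\omega_0$ as $\varrho\uparrow1$. Hence, for some $\beta>0$,
$$(1-\varrho)I_C\to\beta\operatorname{Re}(\psi\psi^H). \tag{23}$$
The matrix $N=I_C-H$ remains bounded. This follows from (18), because $0\le1-W\le R|A|^2/Q$ and $|A\ell_h|\le2|AL_h|$ is bounded.

For $G=I$, we get $(1-\varrho)\operatorname{tr}(MH)\to\beta p\operatorname{Re}\nu<0$. So $MH$ eventually has an eigenvalue with negative real part.

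For $G=I_C^{-1}$, the matrix $GMH$ is similar to $MHI_C^{-1}=M(I-NI_C^{-1})$. The matrices $I_C^{-1}$ are bounded because $|A_\varrho|$ is bounded. Any sequence $\varrho\uparrow1$ thus has a subsequence along which $I_C^{-1}\to X$ and $N\to N_1$.

Multiplying (23) by $I_C^{-1}$ gives $X\operatorname{Re}(\psi\psi^H)=0$. The range of $\operatorname{Re}(\psi\psi^H)$ contains the real and imaginary parts of $\psi$, so $X\psi=0$. Therefore $M_1(I-N_1X)\psi=\nu\psi$, and continuity of eigenvalues completes the proof. □

### D. Finale

*Proof of Theorem 4(b).* The upper bound follows from (a). For the lower bound we may assume that $\gamma_0=\pi^{-2}\log p-4/3$ is positive.

Let $m=\lfloor p/3\rfloor$, and let $y$ be the Fejér mean of the square wave $\operatorname{sgn}\sin t$:
$$y(t)=\frac4\pi\sum_{k\le m,\ k\text{ odd}}\left(1-\frac k{m+1}\right)\frac{\sin kt}k.$$
It is odd and satisfies $|y|\le1$ and $y(\pi-t)=y(t)$. It is nonnegative on $(0,\pi)$ by summation by parts, since its coefficients decrease and $\sum_{i\le n}\sin(2i-1)t=\sin^2(nt)/\sin t$. Bounding the Fejér kernel gives, for $0<t<\pi$,
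$$1-y(t)\le\frac1\pi\int_t^{t+\pi}\frac{ds}{(m+1)\sin^2(s/2)}=\frac4{\pi(m+1)\sin t}\le\frac{\eta}{\sin t},\qquad\eta=\frac4p.$$
Consequently,
$$\begin{aligned}\int_0^\pi y^3\cot\frac t2\,dt&=2\int_0^{\pi/2}\frac{y^3}{\sin t}\,dt\ \ge\ 2\int_\eta^1\left(1-\frac\eta s\right)^3\frac{ds}s\\&=2\int_\eta^1\frac{(1-s)^3}s\,ds\ \ge\ 2\left(\log\frac1\eta-\frac{11}6\right)\ \ge\ 2(\log p-3.22).\end{aligned} \tag{24}$$

Define $\Psi$ by $\Psi(\pi/2-t)=y(t)^2(1+y(t))/2$. This is a nonzero cosine polynomial of degree at most $p$, with
$$0\le\Psi\le1,\qquad\Psi(\pi/2)=0,\qquad\Psi(\pi/2-t)-\Psi(\pi/2+t)=y(t)^3.$$
By the Fejér-Riesz theorem, for each $\gamma>0$ we can write $\Psi/\gamma=R|A|^2/Q$, where $A$ is real, $A(0)=1$, and $A$ has no zeros in the open disc. Since $\Psi(\pi/2)=0$, we have $A=(1+\zeta^2)B_1$.

At $\omega=\pi/2$, the logarithm in (19) is at least $y^3/(1+\gamma)$. By (24),
$$\arg C(j)\ge\frac{\log p-3.22}{2\pi(1+\gamma)}.$$
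For $\gamma=\gamma_0$ this exceeds $\pi/2$, because $\pi^2(1+\gamma_0)=\log p-\pi^2/3$ and $\pi^2/3>3.22$. By (19), the phase is continuous in $\gamma$ and tends to zero as $\gamma\to\infty$. Hence some $\gamma>\gamma_0$ gives $\arg C(j)\in(\pi/2,\pi)$.

Replace $B_1(\zeta)$ by $B(\zeta)=B_1(\kappa\zeta)$, with $\kappa<1$ close to $1$. Then $B$ has no zeros in the closed disc. By continuity, $\operatorname{Re}C(j)$ stays negative and the SNR floor stays above $\gamma_0$. Lemma 9 now gives unstable parameters with SNR floor above $\gamma_0$. □

*Proof of Theorem 4(c).* For $p=1$, we have $C=1-\beta\zeta$ with $\beta=aR/\sigma^2$, so $0\le a\beta<1$. Thus $\det(MH)>0$ and $(MH)_{22}=\mu H_{22}>0$. By (18),
$$aH_{21}=\frac{\mu}{Q(1-\beta^2)}\sum_{k\ge1}(a\beta)^k\ge0.$$
Hence $(MH)_{11}=\mu[H_{11}/(1-a\beta)+2\Pi aH_{21}]>0$. Both gains are diagonal, so the $2\times2$ matrix $GMH$ has positive trace and determinant. This proves stability.

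For $p\ge3$, take $\zeta_0=e^{j\pi/4}$ and $A=(1-\sqrt2\zeta+\zeta^2)(1-0.9\zeta)$, and let $Q\to0$. By (8), the zeros of $C$ are the three roots of $A(\zeta)A(1/\zeta)=-Q/R$ outside the disc. They tend to $\zeta_0$, $\bar\zeta_0$ and $1/0.9$.

For complex $\omega$ near $\pi/4$, we have $A(e^{j\omega})A(e^{-j\omega})\sim c(\omega-\pi/4)^2$ with $c>0$. The first zero is therefore $\zeta_0e^{\delta(1+o(1))}$, where $\delta=\sqrt{Q/(cR)}$. It follows that
$$C(\zeta_0)/\delta\to(1-\zeta_0^2)(1-0.9\zeta_0)=1-0.9\sqrt2-j.$$
The real part is negative, so Lemma 9 applies for small $Q$. □

## VII. Conclusion

For a noisy autoregression, omitting the filter derivative replaces the KLD by its average over lower noise levels. For a correct model this creates no false equilibria, but it can destabilize the true one. The SNR floor that excludes instability was determined to within an additive constant.

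As in [1], the analysis concerns the small-step limit, and our stability statements are local. We have not decided whether instability can occur for $p=2$. We also do not know whether an objective exists for multichannel observations, or when the observations are fed back into the state.

## Appendix A: Proof of Lemma 2

The proof is an averaging argument of the usual kind [18]. Let $\mathcal K$ be a compact neighborhood of the ODE trajectory, and stop the recursion when it leaves $\mathcal K$. Constants $c>0$ may change from line to line.

*Stability of the filter.* Run (4) with any deterministic parameter sequence in $\mathcal K$. Let $T_{n,k}$ be the ordered product of the matrices $F_i-K_ia_i^\top$, $k<i\le n$. The matrix $\Pi_n$ is the error covariance in the corresponding time-varying Gaussian model. For $n\ge p$, estimating $x_n$ by the last $p$ observations shows that $\Pi_n\preceq RI$.

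The error at time $n$ is $T_{n,n-p}$ times the error at time $n-p$, plus an independent term. That term is $x_n$ minus a function of $(x_{n-p},\mathcal Z_n)$. Its covariance is therefore at least $\operatorname{Cov}(x_n|x_{n-p},\mathcal Z_n)$, whose inverse is bounded for parameters in $\mathcal K$. Hence
$$T_{n,n-p}\Pi_{n-p}T_{n,n-p}^\top\preceq\Pi_n-cI\preceq(1-c/R)\Pi_n.$$
Iterating gives $|T_{n,k}|\le c\rho^{n-k}$ for some $\rho<1$. The bound is uniform over parameter sequences, so it holds pathwise for (6).

Two runs with the same parameters satisfy the Riccati difference identity
$$\Pi_n-\Pi_n'=T_{n,k}(\Pi_k-\Pi_k')T_{n,k}'^\top.$$
Initial covariances are thus forgotten at a uniform exponential rate.

*Comparison with the stationary step.* The sequence $\xi_n=1+\sum_{i\ge0}\rho^iz_{n-i}^2$ is stationary, ergodic and integrable. After increasing $\rho<1$ if needed, $c\xi_n$ bounds $|Y_n|$, $|Y_n^\circ|$ and the Lipschitz constant of $GY_n^\circ$ on $\mathcal K$.

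For each $\delta>0$ there are $n_0$ and $\eta>0$ such that
$$|Y_n-Y_n^\circ(\theta)|\le\delta\xi_n \tag{25}$$
whenever $n>n_0$ and the last $n_0$ parameter values are within $\eta$ of $\theta\in\mathcal K$. To see this, expand
$$\hat x_n=T_{n,0}\hat x_0+\sum_{i<n}T_{n,n-i}K_{n-i}z_{n-i}.$$
By Cauchy-Schwarz, the terms with $i\ge n_1$ contribute at most $c\rho^{n_1/2}\xi_n^{1/2}$, and the same holds in steady state. For fixed $n_1$, forgetting and uniform continuity bring the remaining coefficients and $\Pi_n$ arbitrarily close to their steady-state values, once $n_0$ is large and $\eta$ is small. Substitution in (5) gives (25).

*Averaging.* By the ergodic theorem, with probability one, $\epsilon\sum_{n\le T/\epsilon}\xi_n$ stays bounded and $\epsilon\max_{n\le T/\epsilon}\xi_n\to0$. For small $\epsilon$, (25) therefore applies with $\theta=\theta_{n-1}^\epsilon$ for all $n>n_0$. Replacing $Y_n$ by $Y_n^\circ(\theta^\epsilon_{n-1})$ in (6) thus causes a vanishing cumulative error.

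The partial sums of $\epsilon\,G(Y_n^\circ-g)$, evaluated along the deterministic path $\theta(n\epsilon)$, also vanish uniformly. This follows by approximating the path with a step function and applying the ergodic theorem on each piece. Gronwall's inequality with weights $c\epsilon\xi_n$ now proves the claim for the stopped recursion. In particular, it does not leave $\mathcal K$ when $\epsilon$ is small. □

## Appendix B: Proof of Corollary 5

(a) A solution that converges in the domain converges to an equilibrium, which is $\theta_*$ by Theorem 3(b). By the center-stable manifold theorem [19], solutions that remain near $\theta_*$ lie in a $C^1$ manifold whose codimension is the number of eigenvalues with positive real part. The preimages of this manifold under the flow at integer times form a null set.

Also, $\theta_*$ is a strict minimum of $\bar k_R$. If $\bar k_R$ were nonincreasing along all solutions, $\theta_*$ would be Lyapunov stable, which it is not.

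(b) Since $a\ne0$, the function $|A|^2W=Q|A|^2/(Q+R|A|^2)$ is not a cosine polynomial. So $W$ is not of the form $\ell_h$. Let $f\ne0$ be its component orthogonal to all the $\ell_h$, and set $\Phi_*=(S_\theta+R)(1+\eta f)$ for small $\eta>0$. Then (17) gives $\nabla V(\theta)=0$, whereas
$$\partial_Q\bar k_R=-\frac{\eta\langle fW\rangle}{2Q}=-\frac{\eta\|f\|^2}{2Q}\ne0.\qquad\square$$

## Appendix C: The Recursive Kalman-EM Algorithm

RKEM keeps a running average $\Gamma$ of the filtered second moments of $(s_n,x_{n-1})$. It sets $a=\Gamma_{xx}^{-1}\Gamma_{xs}$ and $Q=\Gamma_{ss}-a^\top\Gamma_{xs}$. Its mean ODE is $\dot\Gamma=\bar\Gamma(\theta)-\Gamma$, where $\bar\Gamma(\theta)$ is the stationary mean of those moments. Fisher's identity gives
$$g_a=\frac{\bar\Gamma_{xs}-\bar\Gamma_{xx}a}{Q},\qquad g_Q=\frac{[1,-a^\top]\,\bar\Gamma\,[1,-a^\top]^\top-Q}{2Q^2}.$$
In the coordinates $(\theta,\Gamma_{xx})$, the ODE is therefore
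$$\dot\theta=\operatorname{diag}(Q\Gamma_{xx}^{-1},2Q^2)\,g(\theta),\qquad\dot\Gamma_{xx}=\bar\Gamma_{xx}(\theta)-\Gamma_{xx}.$$
Its equilibria correspond to the zeros of $g$. At the true parameter, $\bar\Gamma_{xx}=\langle S_\theta\varphi\varphi^H\rangle$, so the gain equals $I_C^{-1}$. The Jacobian is block triangular, with diagonal blocks $-I_C^{-1}MH$ and $-I$. This proves Comment 3. □

## References

[1] B. Schwartz, S. Gannot, E. A. P. Habets, and Y. Noam, "Recursive maximum likelihood algorithm for dependent observations," *IEEE Trans. Signal Process.*, vol. 67, 2019.

[2] D. M. Titterington, "Recursive parameter estimation using incomplete data," *J. Roy. Statist. Soc. B*, vol. 46, 1984.

[3] F. LeGland and L. Mevel, "Recursive estimation in hidden Markov models," in *Proc. IEEE Conf. Decision and Control*, 1997.

[4] V. Z. B. Tadić and A. Doucet, "Asymptotic properties of recursive maximum likelihood estimation in non-linear state-space models," arXiv:1806.09571.

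[5] E. Weinstein, A. V. Oppenheim, M. Feder, and J. R. Buck, "Iterative and sequential algorithms for multisensor signal enhancement," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[6] S. Gannot, D. Burshtein, and E. Weinstein, "Iterative and sequential Kalman filter-based speech enhancement algorithms," *IEEE Trans. Speech Audio Process.*, vol. 6, 1998.

[7] A. Mastrototaro and J. Olsson, "Online variational sequential Monte Carlo," in *Proc. ICML*, 2024, arXiv:2312.12616.

[8] L. Ljung, T. Söderström, and I. Gustavsson, "Counterexamples to general convergence of a commonly used recursive identification method," *IEEE Trans. Autom. Control*, vol. 20, 1975.

[9] L. Ljung, "On positive real transfer functions and the convergence of some recursive schemes," *IEEE Trans. Autom. Control*, vol. 22, 1977.

[10] V. Solo, "The convergence of AML," *IEEE Trans. Autom. Control*, vol. 24, 1979.

[11] P. Stoica, J. Holst, and T. Söderström, "Eigenvalue location of certain matrices arising in convergence analysis problems," *Automatica*, vol. 18, 1982.

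[12] J. L. Cantor and D. F. Findley, "Recursive estimation of possibly misspecified MA(1) models: Convergence of a general algorithm," *IMS Lecture Notes Monogr. Ser.*, vol. 52, 2006.

[13] D. Guo, S. Shamai, and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[14] B. D. O. Anderson and J. B. Moore, *Optimal Filtering*. Prentice-Hall, 1979.

[15] T. T. Georgiou and A. Lindquist, "Kullback-Leibler approximation of spectral density functions," *IEEE Trans. Inf. Theory*, vol. 49, 2003.

[16] K. J. Åström and T. Söderström, "Uniqueness of the maximum likelihood estimates of the parameters of an ARMA model," *IEEE Trans. Autom. Control*, vol. 19, 1974.

[17] A. Zygmund, *Trigonometric Series*, 3rd ed. Cambridge University Press, 2002.

[18] H. J. Kushner and G. Yin, *Stochastic Approximation and Recursive Algorithms and Applications*, 2nd ed. Springer, 2003.

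[19] M. Shub, *Global Stability of Dynamical Systems*. Springer, 1987.
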